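\documentclass[review]{elsarticle}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{corl}{Corollary}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A normal form and stability by the first approximation for time-changed systems with two clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns autonomous systems driven by the natural time $t$, by the inverse $E_t$ of a $\beta$-stable subordinator, and by $B_{E_t}$, where $B$ is an independent Brownian motion. Every linear system of this kind is shown to be almost surely reducible to diagonal form, so that each nonzero solution satisfies $\log|X(t)|=\alpha_jt+\gamma_jE_t+o(E_t)$ for some $j$. The $\alpha_j$ are the real parts of the eigenvalues of the matrix multiplying $\dd t$, and the $\gamma_j$ are finite and deterministic. No commutativity, irreducibility or nondegeneracy is required. A linearization principle follows for Lipschitz coefficients that differ from their linear parts by $O(|x|^{1+\theta})$ with $\theta>0$. The trivial solution is stochastically asymptotically stable if the leading pair $(\alpha_1,\gamma_1)$ is lexicographically negative, and it is not stochastically stable if this pair is positive. In the stable case, almost every nonzero path tending to the equilibrium obeys the same two-term expansion.
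\end{abstract}

\end{frontmatter}

\section{Introduction}
The stability of an equilibrium is usually decided by linearization. For ordinary differential equations this is Lyapunov's first method. For It\^o equations, Lyapunov exponents take the place of eigenvalues \cite{Oseledets,Khasminskii}. Models of trapping and intermittent activity lead to a third kind of system, whose calculus is developed in \cite{Kobayashi}:
\begin{equation}\label{nonlinear}
\dd X(t)=\rho(X(t))\,\dd t+\mu(X(t))\,\dd E_t+\sum_{k=1}^q\delta_k(X(t))\,\dd B^k_{E_t},\qquad X(0)=x\in\RR^d .
\end{equation}
Here $U$ is a stable subordinator with $\EE e^{-sU(\tau)}=e^{-\tau s^\beta}$ and $0<\beta<1$, the Brownian motion $B$ is independent of $U$, and
\[
E_t=\inf\{\tau>0:U(\tau)>t\}
\]
is the operational time. This second clock stands still during long random intervals, and $E_t/t\to0$.

The stability theory of such systems begins with Wu \cite{Wu1}. That paper treats perturbations of a single Hurwitz matrix, attached either to $\dd t$ or to $\dd E_t$, and observes that the decay depends on which clock carries the dominant linear part. Sufficient conditions in terms of Lyapunov functions are given in \cite{Wu2,NaneNi1}. The closest pathwise result is due to Nane and Ni \cite{NaneNi2}. For scalar equations, they bound $t^{-1}\log|X(t)|$ from above when the $\dd t$ term is present, and $E_t^{-1}\log|X(t)|$ when it is absent. These criteria constrain the two clocks separately. They do not determine what happens when both clocks carry linear terms that do not commute.

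In that situation the duality theorem of \cite{Kobayashi} gives no reduction to an It\^o equation. The multiplicative ergodic theorem does not settle the question either. The increments of $E_t$ are not stationary, and in operational time the logarithmic condition number of the propagator has infinite mean unless all eigenvalues of $\rho'(0)$ have the same real part. For strongly irreducible random products without moment assumptions, P\'eneau \cite{Peneau} proves that the first logarithmic singular gap has a speed in $[0,\infty]$. What is needed here is the finite term that lies behind an infinite speed.

In this paper, every linear system with constant matrices is reduced to a diagonal system $\dd z_j=\alpha_jz_j\,\dd t+\gamma_jz_j\,\dd E_t$ by a change of coordinates of size $e^{o(E_t)}$ (Theorem~\ref{thmlinear}). The reduction survives bounded predictable perturbations that decay exponentially in $E_t$ (Theorem~\ref{thmperturbed}). For Lipschitz coefficients with remainders $O(|x|^{1+\theta})$, the lexicographic sign of $(\alpha_1,\gamma_1)$ then decides the stochastic stability of Eq.~\eqref{nonlinear}, provided this pair is not $(0,0)$ (Theorems~\ref{thmstable} and~\ref{thmunstable}). This covers Lyapunov's critical case $\alpha_1=0$, with arbitrary Jordan blocks, whenever $\gamma_1\neq0$.

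The main difficulty is to prove that no $\gamma_j$ equals $-\infty$. This is done by a small-ball estimate in the spirit of Norris' lemma \cite{Norris}. The other steps adapt classical ideas to two clocks: the Lyapunov--Perron triangularization used in \cite{Oseledets}, Ruelle's perturbation theorem \cite{Ruelle}, and Pliss' selection of good times \cite{Pliss}. The versions needed are proved below.

\section{Preliminaries}
This section fixes the assumptions and collects the standard facts used later. The coefficients of Eq.~\eqref{nonlinear} are always globally Lipschitz and satisfy
\begin{equation}\label{H}
|\rho(x)-Ax|+|\mu(x)-Mx|+\sum_k|\delta_k(x)-C_kx|\le K|x|^{1+\theta}
\end{equation}
for some $\theta\in(0,1]$ and real matrices $A,M,C_1,\dots,C_q$. By the Lipschitz condition, it is enough to assume Eq.~\eqref{H} near $0$. The fundamental matrix of the linearized system solves
\begin{equation}\label{linear}
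\dd\Phi=A\Phi\,\dd t+M\Phi\,\dd E_t+\sum_kC_k\Phi\,\dd B^k_{E_t},\qquad\Phi(0)=I.
\end{equation}
Let $\mathcal F_\tau$ be the usual augmentation of the filtration generated by the whole path of $U$ and by $B$ up to time $\tau$. Adaptedness refers to $\mathcal G_t=\mathcal F_{E_t}$.

\begin{lem}
(\cite{Magdziarz,Kobayashi}) The processes $B^k_{E_t}$ are orthogonal continuous square integrable $\mathcal G_t$-martingales with quadratic variation $E_t$. Eq.~\eqref{nonlinear} has a unique strong solution.
\end{lem}

The perturbed linear system
\begin{equation}\label{perturbed}
\dd\Psi=(A+\tilde A(t))\Psi\,\dd t+(M+\tilde M(t))\Psi\,\dd E_t+\sum_k(C_k+\tilde C_k(t))\Psi\,\dd B^k_{E_t},\qquad\Psi(0)=I,
\end{equation}
is also considered. Its perturbations are bounded and predictable, and their size is
\[
g(t)=\|\tilde A(t)\|+\|\tilde M(t)\|+\sum_k\|\tilde C_k(t)\|.
\]
The matrix $\Psi(t)$ is invertible, and its inverse solves a linear equation with bounded coefficients. Given a solution $X$ of Eq.~\eqref{nonlinear}, put $\tilde A=(\rho(X)-AX)X^{\top}/|X|^2$, with value $0$ when $X=0$, and define $\tilde M$ and $\tilde C_k$ likewise. Then
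\begin{equation}\label{representation}
X(t)=\Psi(t)x,\qquad g(t)\le K|X(t)|^\theta .
\end{equation}

\begin{lem}\label{moment}
Let $s\le s'$ be finite times depending only on $U$, and put $\ell=s'-s+E_{s'}-E_s$. Suppose a continuous adapted vector process $Z$ starts from a constant $Z(s)=z$ and satisfies $\dd Z=a\,\dd t+b\,\dd E_t+\sum_kc_k\,\dd B^k_{E_t}$ on $[s,s']$, where $|a|+|b|+\sum_k|c_k|\le K_0|Z|$. Then, with $K$ depending only on $K_0$,
\[
\EE\Big(\sup_{s\le t\le s'}|Z(t)-z|^2\,\Big|\,U\Big)\le K\ell e^{K\ell}|z|^2 .
\]
\end{lem}
\begin{proof}
Given $U$, the function $t+E_t$ is deterministic and continuous. For $\ell\le1$, use the Cauchy--Schwarz and Doob inequalities, and then Gronwall's inequality with respect to $\dd(t+E_t)$. For larger $\ell$, split the interval into $\lceil\ell\rceil$ such pieces and iterate.
\end{proof}

Lemma~\ref{moment} applies to the propagators of Eqs.~\eqref{linear} and~\eqref{perturbed} started at time $s$, and to their inverses. If $g\le\varepsilon\le1$, it also applies to the pair $(\Psi,(\Psi-\Phi)/\varepsilon)$, with $K$ independent of $\varepsilon$.

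For any sequence of matrices $T_n$, write $T_{n,m}=T_n\cdots T_{m+1}$ and $T_{m,m}=I$.

\begin{lem}\label{FK}
Let $T_n$ be independent, identically distributed matrices with $\EE\log^+\|T_1\|<\infty$. Then $n^{-1}\log\|T_{n,0}\|$ converges almost surely to $L=\lim n^{-1}\EE\log\|T_{n,0}\|\in[-\infty,\infty)$. For real $L'>L$ and $\eta>0$, there is an almost surely finite $K$ such that
\[
\|T_{n,m}\|\le Ke^{L'(n-m)+\eta m},\qquad0\le m\le n .
\]
\end{lem}
\begin{proof}
The first assertion is the Furstenberg--Kesten theorem \cite{FK}. Take $L<L''<L'$, and choose $N$ and $b$ with $\EE\max(\log\|T_{N,0}\|,-b)<NL''$. Cut the sequence into blocks of length $N$. The strong law for the blocks, together with $\max_{i\le n}\log^+\|T_i\|=o(n)$, gives $\log\|T_{n,m}\|\le L''(n-m)+o(n)$ uniformly in $m\le n$. Now write $n=(n-m)+m$ in the error term.
\end{proof}

Next, the clock is cut into independent cycles. The jumps of $U$ larger than $1$ occur at the points $\sigma_1<\sigma_2<\cdots$ of a Poisson process of some rate $\lambda>0$. Put $\sigma_0=t_0=0$ and
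\[
s_n=U(\sigma_n-),\qquad t_n=U(\sigma_n),\qquad u_n=t_n-s_n .
\]
The $n$th \emph{cycle} $[t_{n-1},t_n]$ consists of an \emph{active phase} $[t_{n-1},s_n]$ and a \emph{pause} $[s_n,t_n]$, during which $E_t$ is constant. By the strong Markov property of $(U,B)$, the increments of the driving processes on different cycles are independent and identically distributed. Each $u_n$ is independent of the active phases, and $\PP(u_n>y)=y^{-\beta}$ for $y\ge1$. The length
\[
\ell_n=s_n-t_{n-1}+\sigma_n-\sigma_{n-1}
\]
has an exponential tail, because $\sigma_1$ is exponential and a subordinator with bounded jumps has all exponential moments.

Let $n(t)=n$ for $t_{n-1}\le t<t_n$. Apply the strong law to $\sigma_n$ and to truncations of the $u_n$, which have infinite mean. Almost surely, $n(t)/E_t\to\lambda$ and, for every $K$,
\begin{equation}\label{clock}
t_n-t_m\ge K(n-m)-o(n)\qquad\text{uniformly in }m\le n .
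\end{equation}

\begin{defn}
The trivial solution of Eq.~\eqref{nonlinear} is called
\begin{itemize}
\item[(1)] sample-path stable at the operational rate if $\limsup_{t\to\infty}E_t^{-1}\log|X(t)|<0$ almost surely, for every $x$;
\item[(2)] stochastically stable if $\PP(\sup_t|X(t)|\ge r)\to0$ as $x\to0$, for every $r>0$;
\item[(3)] stochastically asymptotically stable if it is stochastically stable and $\PP(X(t)\to0)\to1$ as $x\to0$.
\end{itemize}
\end{defn}

\noindent\textbf{Notation:} The letters $K$ and $c$ denote positive constants that may change from line to line. Pairs of real numbers are ordered lexicographically. Let $\alpha_1\ge\dots\ge\alpha_d$ be the real parts of the eigenvalues of $A$, counted with multiplicity. For $1\le j\le d$, define the normalized exterior power
\[
\Psi_j(t,s)=e^{-(\alpha_1+\dots+\alpha_j)(t-s)}\,{\textstyle\bigwedge^j}\big(\Psi(t)\Psi(s)^{-1}\big),
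\]
and define $\Phi_j(t,s)$ in the same way. By It\^o's formula, $\Phi_j(t,0)$ solves a system of the form~\eqref{linear}. The largest real part of an eigenvalue of its $\dd t$ matrix $A_j$ is zero. A system is \emph{irreducible} if no proper nonzero subspace is invariant under all of $A,M,C_1,\dots,C_q$.

\section{Stability analysis of time-changed systems with two clocks}
Four lemmas precede the main theorems. The first one controls a single cycle.

\begin{lem}\label{cycle}
There is $c>0$ such that the following holds for all small $\varepsilon$ and all $n$. If $g\le\varepsilon$ on the $n$th cycle, then outside an event of probability at most $\varepsilon^c$,
\[
\|\Phi_j(t,s)\|\le\varepsilon^{-1/8},\qquad\|\Psi_j(t,s)-\Phi_j(t,s)\|\le\varepsilon^{3/4}
\]
for all $j$ and all $t_{n-1}\le s\le t\le t_n$.
\end{lem}
\begin{proof}
Fix a small $\kappa>0$. Every event discarded below has probability at most a positive power of $\varepsilon$. First discard the events $u_n>\varepsilon^{-\kappa}$ and $\ell_n>\kappa\log(1/\varepsilon)$.

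On the active phase, apply Lemma~\ref{moment} and Markov's inequality. After discarding another event, the two propagators started at $t_{n-1}$ and their inverses are bounded by $\varepsilon^{-O(\kappa)}$, and the two propagators differ by at most $\varepsilon^{1-O(\kappa)}$. The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ gives the same bound for the difference of the inverses. Exterior powers are polynomial maps, and the normalizing scalars are at most $e^{K\ell_n}$. Hence
\begin{equation}\label{kappabounds}
\|\Phi_j(t,s)\|\le\varepsilon^{-O(\kappa)},\qquad\|\Psi_j(t,s)-\Phi_j(t,s)\|\le\varepsilon^{1-O(\kappa)}
\end{equation}
for $s\le t$ in the active phase.

During the pause, $\Phi_j(t,s)=e^{A_j(t-s)}$ has norm at most $K(1+u_n)^K$, and $\partial_t\Psi_j=(A_j+O(\varepsilon))\Psi_j$. Variation of constants and Gronwall's inequality give Eq.~\eqref{kappabounds} there too. If $s\le s_n\le t$, multiply the two propagators. Finally, take $\kappa$ small enough.
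\end{proof}

Taking $g=0$ shows that the identically distributed variables
\begin{equation}\label{xi}
\xi_n=\max_j\sup_{t_{n-1}\le s\le t\le t_n}\log^+\|\Phi_j(t,s)\|
\end{equation}
are integrable. In particular, $\xi_n=o(n)$ almost surely.

A long pause can contract some directions enormously. The next lemma shows that an active phase is unlikely to place a vector very close to any prescribed hyperplane.

\begin{lem}\label{smallball}
If the system~\eqref{linear} is irreducible, then for all unit vectors $v,w$ and all $\varepsilon>0$,
\[
\PP\big(|\langle v,\Phi(s_1)w\rangle|<\varepsilon\big)\le K\varepsilon^c ,
\]
where $K$ and $c$ do not depend on $v$, $w$ or $\varepsilon$.
\end{lem}
\begin{proof}
Let $U'$ be $U$ with its jumps larger than $1$ removed. Let $H_\tau$ be the fundamental matrix for the clock inverse to $U'$, evaluated at the natural time $U'(\tau)$. The increments $H_{\tau+\tau'}H_\tau^{-1}$ are stationary and independent. Moreover $\Phi(s_1)=H_{\sigma_1}$, and $\sigma_1$ is independent of $H$.

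Call an event depending on a small parameter $h$ \emph{likely} if its complement has probability at most $h^c$. Put $\kappa=\frac18\min(1,1/\beta-1)$. It is likely that $U'=U$ on $[0,2h]$. By scaling and Lemma~\ref{moment}, it is also likely that
\begin{equation}\label{short}
U(2h)\le h^{1/\beta-\kappa}\le h^{1+\kappa},\qquad\sup_{t\le U(2h)}\|\Phi(t)^{\pm1}-I\|\le h^{1/2-\kappa}.
\end{equation}
The same holds for every other system with constant matrices.

\emph{Step 1: a relation between spaces of matrices.} For a linear functional $f$ on the $d\times d$ matrices, let $\|f\|_{\mathcal V}$ be the norm of its restriction to a subspace $\mathcal V$. Let $\mathcal{VW}$ denote the span of all products. Write $\mathcal W\to\mathcal V$ if there are $K,c>0$ such that, for every small $\eta$, some random time $S\le\eta^c$ independent of $H$ satisfies
\[
\PP\big(\|f(\,\cdot\,H_S)\|_{\mathcal V}<\eta^K\big)\le\eta^c\qquad\text{whenever }\|f\|\le1\text{ and }\|f\|_{\mathcal W}\ge\eta .
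\]
The time $S$ must not depend on $f$. This relation has two properties.

First, it is transitive. Suppose $\mathcal W\to\mathcal V\to\mathcal V'$, and let $S$ be the time for the first relation. By Eq.~\eqref{short}, it is likely that $f'=\frac12f(\,\cdot\,H_S)$ satisfies $\|f'\|\le1$ and $\|f'\|_{\mathcal V}\ge\eta^K/2$. Conditionally on $H_S$, apply the second relation to $f'$ with parameter $\eta^K/2$, using an independent copy $H'$ and an independent time $S'$. Since $H'_{S'}H_S$ has the law of $H_{S+S'}$, this gives $\mathcal W\to\mathcal V'$.

Second, $\mathcal W\to\mathcal V$ implies $\mathcal{PW}\to\mathcal{PV}$ for every subspace $\mathcal P$. Indeed, if $\|f\|_{\mathcal{PW}}\ge\eta$, then $\|f(P\,\cdot\,)\|_{\mathcal W}\ge\eta/K$ for some $P\in\mathcal P$ of norm one. Apply $\mathcal W\to\mathcal V$ to this functional.

\emph{Step 2: one group of coefficients at a time.} Put
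\[
\mathcal D_1=\operatorname{span}(I,C_1,\dots,C_q),\qquad\mathcal D_2=\operatorname{span}(I,M),\qquad\mathcal D_3=\operatorname{span}(I,A).
\]
Let $\mathcal R_0=\RR I$, and let $\mathcal R_i$ be the algebra generated by $\mathcal D_1,\dots,\mathcal D_i$. The claim is that
\begin{equation}\label{basicstep}
\mathcal R_{i-1}\mathcal D_i\to\mathcal R_{i-1},\qquad i=1,2,3 .
\end{equation}
Let $h=\eta^{4/\kappa}$, and let $S$ be uniform on $[h,2h]$ and independent of $(U,B)$. Put $R_1=I$, and let $R_2,R_3$ start from $I$ and solve
\[
\dd R_2=\sum_kC_kR_2\,\dd B^k_{E_t},\qquad\dd R_3=MR_3\,\dd E_t+\sum_kC_kR_3\,\dd B^k_{E_t}.
\]
Then $R_i$ and its inverse take values in $\mathcal R_{i-1}$. It is likely that
\begin{equation}\label{expansion}
R_i(U(S))^{-1}H_S=I+h^{p_i}Z_i+O(h^{p_i+\kappa}),
\end{equation}
where $(p_1,p_2,p_3)=(1/2,1,1/\beta)$ and
\[
Z_1=h^{-1/2}\sum_kB^k_SC_k,\qquad Z_2=h^{-1}SM,\qquad Z_3=h^{-1/\beta}U(S)A .
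\]
For $i=1$, the remainder is
\[
\int_0^{U(S)}\Big(A\Phi\,\dd t+M\Phi\,\dd E_t+\sum_kC_k(\Phi-I)\,\dd B^k_{E_t}\Big).
\]
Given $S$ and a clock with $U(2h)\le h$, its $L^2$ norm is $O(h)$ by Lemma~\ref{moment}, and Markov's inequality applies. For $i=2,3$, variation of constants gives
\[
\dd(R_2^{-1}\Phi)=R_2^{-1}M\Phi\,\dd E_t+R_2^{-1}A\Phi\,\dd t,\qquad\dd(R_3^{-1}\Phi)=R_3^{-1}A\Phi\,\dd t .
\]
By Eq.~\eqref{short}, the remainders are $O(h^{3/2-\kappa}+h^{1+\kappa})$ and $O(h^{1/\beta+1/2-2\kappa})$, respectively. This proves Eq.~\eqref{expansion}.

Let $\zeta$ be one of $h^{-1/2}B_S$, $S/h$ and $h^{-1/\beta}U(S)$. Its law does not depend on $h$, its projections on unit vectors have uniformly bounded densities, and $\PP(|\zeta|>b)\le Kb^{-\beta}$. Therefore, for every scalar $y_0$ and vector $y$,
\begin{equation}\label{affine}
\PP\big(|y_0+\langle y,\zeta\rangle|<\eta(|y_0|+|y|)\big)\le K\eta^{\beta/2}.
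\end{equation}
To see this, use the density bound when $|y|\ge\eta^{1/2}(|y_0|+|y|)$, and the tail bound otherwise.

Now let $\|f\|\le1$ and $\|f\|_{\mathcal R_{i-1}\mathcal D_i}\ge\eta$. Choose $P\in\mathcal R_{i-1}$ of norm one with $\|f(P\,\cdot\,)\|_{\mathcal D_i}\ge\eta/K$. Then $f(P)+h^{p_i}f(PZ_i)$ has the form $y_0+\langle y,\zeta\rangle$ with $|y_0|+|y|\ge\eta h^{p_i}/K$. By Eqs.~\eqref{expansion} and~\eqref{affine}, it is likely that
\[
\big|f\big(PR_i(U(S))^{-1}H_S\big)\big|\ge h^{p_i}(\eta^2/K-K\eta^4)\ge h^{p_i}\eta^3 .
\]
The matrix $PR_i(U(S))^{-1}$ belongs to $\mathcal R_{i-1}$ and is likely to have norm at most $2$. This proves Eq.~\eqref{basicstep}.

\emph{Step 3: conclusion.} Trivially $\mathcal R_0\to\mathcal R_0$. Suppose $\mathcal R_{i-1}\to\mathcal R_0$, and put $\mathcal W=\mathcal R_{i-1}\mathcal D_i$. Steps 1 and 2 give $\mathcal W\to\mathcal R_0$, and hence $\mathcal W^{m+1}\to\mathcal W^m$ for every $m$. The spaces $\mathcal W^m$ increase and reach $\mathcal R_i$ after finitely many steps, so $\mathcal R_i\to\mathcal R_0$. Thus $\mathcal R_3\to\mathcal R_0$.

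Irreducibility gives $\mathcal R_3w=\RR^d$ for $w\ne0$. By compactness, the functionals $f(P)=\langle v,Pw\rangle$ satisfy $\|f\|_{\mathcal R_3}\ge c$ uniformly in unit vectors $v,w$. For small $\eta$ there is therefore a time $S\le\eta^c$ with
\[
\sup_{|v|=|w|=1}\PP\big(|\langle v,H_Sw\rangle|<\eta^K\big)\le\eta^c .
\]
Take $S$ independent of $\sigma_1$. Then $H_{\sigma_1+S}$ has the law of $H'H_S$, where $H'$ is an independent copy of $\Phi(s_1)$. By Lemma~\ref{moment} and the exponential tail of $\ell_1$, it is likely that $|H'^{\top}v|\ge\|H'^{-1}\|^{-1}\ge\eta$. Conditioning on $H'$ gives
\[
\PP\big(|\langle v,H_{\sigma_1+S}\,w\rangle|<\eta^{K+1}\big)\le\eta^c .
\]
The total variation distance between the laws of $\sigma_1+S$ and $\sigma_1$ is at most $\lambda\eta^c$, and the lemma follows.
\end{proof}

From here on, irreducibility is not assumed unless it is stated.

\begin{lem}\label{finite}
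For each $j$ there is a finite constant $L_j$ such that $n^{-1}\log\|\Phi_j(t_n,0)\|\to L_j$ almost surely.
\end{lem}
\begin{proof}
By Lemma~\ref{FK} and the integrability of $\xi_1$, the limit exists in $[-\infty,\infty)$. Since $\Phi_j$ is itself a fundamental matrix, it suffices to exclude $-\infty$ when $j=1$ and $\alpha_1=0$.

Put $A,M,C_1,\dots,C_q$ simultaneously in block triangular form with irreducible diagonal blocks. The diagonal blocks of $\Phi$ are the fundamental matrices of these smaller systems, and one diagonal block of $A$ has an eigenvalue with real part zero. Passing to that block cannot increase the limit. So the system may be assumed irreducible.

Lemma~\ref{smallball} gives $\EE\log|\langle v,\Phi(s_1)w\rangle|\ge-K$ for all unit vectors $v,w$. Testing against leading singular vectors yields
\[
\EE\log\|P\Phi(s_1)Q\|\ge\log\|P\|+\log\|Q\|-K
\]
for all nonzero matrices $P,Q$. The three factors in
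\[
\Phi(t_n)=e^{Au_n}\cdot\Phi(s_n)\Phi(t_{n-1})^{-1}\cdot\Phi(t_{n-1})
\]
are independent, and $\|e^{Au_n}\|\ge1$. Hence $\EE\log\|\Phi(t_n)\|\ge-Kn$ by induction.
\end{proof}

With $L_0=0$, define the \emph{operational exponents} and the diagonal model by
\begin{equation}\label{gamma}
\gamma_j=\lambda(L_j-L_{j-1}),\qquad D(t)=\operatorname{diag}\big(e^{\alpha_1t+\gamma_1E_t},\dots,e^{\alpha_dt+\gamma_dE_t}\big).
\end{equation}
The $\gamma_j$ depend only on $\beta$ and on the matrices in Eq.~\eqref{linear}. The last preparatory lemma is deterministic.

\begin{lem}\label{triangular}
Fix a path of the clock for which $n(t)/E_t\to\lambda$ and Eq.~\eqref{clock} holds. Let $\Psi$ be a continuous path of invertible matrices with $\Psi(0)=I$. Suppose that, for every $j$,
\begin{equation}\label{twoconditions}
\sup_{t_{n-1}\le s\le t\le t_n}\log^+\|\Psi_j(t,s)\|=o(n),\qquad\log\|\Psi_j(t_n,0)\|=L_jn+o(n).
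\end{equation}
Then $(\alpha_1,\gamma_1)\ge\dots\ge(\alpha_d,\gamma_d)$, and there is a continuous path $P$ of invertible matrices with
\begin{equation}\label{normalform}
\Psi(t)=P(t)D(t)P(0)^{-1},\qquad\log\|P(t)^{\pm1}\|=o(E_t).
\end{equation}
\end{lem}
\begin{proof}
Write $n=n(t)$ and $l_j=L_j-L_{j-1}$. Comparing $t$ with both ends of its cycle gives $\log\|\Psi_j(t,0)\|=L_jn+o(n)$. The $j$th singular value of $\Psi(t)$ is therefore $\exp(\alpha_jt+l_jn+o(n))$, and the ordering follows.

Let $W$ be a matrix with independent standard Gaussian columns $w_1,\dots,w_d$. Let $\omega_n$ be the exterior product of the first $j$ right singular vectors of $\Psi(t_n)$. Then $\langle\omega_n,w_1\wedge\dots\wedge w_j\rangle$ is a Gaussian $j\times j$ determinant. The logarithm of its modulus is integrable, and is therefore $o(n)$ almost surely by the Borel--Cantelli lemma. So an invertible $W$ can be fixed such that
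\[
\log|\Psi_j(t,0)(w_1\wedge\dots\wedge w_j)|=L_jn+o(n)\qquad\text{for all }j .
\]
This holds first at the times $t_n$, and then for all $t$ by the first part of Eq.~\eqref{twoconditions}.

Write $\Psi(t)W=Q(t)R(t)$, with $Q$ orthogonal and $R$ upper triangular with positive diagonal entries $r_j(t)$. The last display gives
\begin{equation}\label{diagonal}
r_j(t)=\exp(\alpha_jt+l_jn+o(n)).
\end{equation}
For $s\le t$ in the $n$th cycle, put $R(t,s)=R(t)R(s)^{-1}$. For $k>i$, the minor of $R(t,s)$ with rows $1,\dots,i$ and columns $1,\dots,i-1,k$ equals
\[
R_{ik}(t,s)\prod_{p<i}\frac{r_p(t)}{r_p(s)} .
\]
Its modulus is at most $\exp((\alpha_1+\dots+\alpha_i)(t-s)+o(n))$ by Eq.~\eqref{twoconditions}. Hence $|R_{ik}(t,s)|\le e^{o(n)}r_i(t)/r_i(s)$. Consequently, for any path $y(t)=R(t)y^0$, the ratios $z_i=y_i/r_i$ satisfy
\begin{equation}\label{oscillation}
|z_i(t)-z_i(s)|\le e^{o(n)}\sum_{k>i}\frac{|y_k(s)|}{r_i(s)} .
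\end{equation}

Fix $j$, and set $y^0_j=1$ and $y^0_k=0$ for $k>j$. Then $y_j=r_j$, and $y_k=0$ for $k>j$. The coordinates $y^0_{j-1},\dots,y^0_1$ are now chosen in turn so that $|y_i|\le e^{o(n)}r_j$. Changing $y_i^0$ adds a constant to $z_i$ and leaves $y_k$ unchanged for $k>i$. Suppose the bound holds for all $k>i$. Then the right side of Eq.~\eqref{oscillation} is at most $e^{o(n)}r_j(s)/r_i(s)$.

If $(\alpha_i,l_i)=(\alpha_j,l_j)$, summing over cycles gives $|z_i|\le e^{o(n)}$ for any choice of $y^0_i$, which suffices. Otherwise $(\alpha_i,l_i)>(\alpha_j,l_j)$. For $s$ in the $n$th cycle and $m\ge n$,
\[
\frac{r_j(t_m)}{r_i(t_m)}\le\frac{r_j(s)}{r_i(s)}\,e^{-c(m-n)+o(m)} .
\]
This follows from Eq.~\eqref{diagonal} when $\alpha_i=\alpha_j$, and from Eqs.~\eqref{diagonal} and~\eqref{clock} when $\alpha_i>\alpha_j$. Thus $z_i$ converges at infinity. Choose $y_i^0$ so that its limit is zero. Summing Eq.~\eqref{oscillation} from $s$ to infinity gives $|z_i(s)|\le e^{o(n)}r_j(s)/r_i(s)$, as required.

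Let $N$ be the unipotent matrix whose $j$th column is the vector $y^0$ just constructed. Then
\[
\Psi(t)WN=Q(t)J(t)\operatorname{diag}(r_1(t),\dots,r_d(t)),
\]
where $J$ is unipotent upper triangular with entries bounded by $e^{o(n)}$. The entries of $J^{-1}$ obey the same bound. By Eq.~\eqref{diagonal} and $n(t)/E_t\to\lambda$, the path $P(t)=\Psi(t)WND(t)^{-1}$ satisfies Eq.~\eqref{normalform}.
\end{proof}

With these tools, the linear system~\eqref{linear} is treated first.

\begin{thm}\label{thmlinear}
Let $A,M,C_1,\dots,C_q$ be arbitrary real $d\times d$ matrices. The deterministic pairs $(\alpha_j,\gamma_j)$ are finite and nonincreasing, and almost surely $\Phi$ has the normal form~\eqref{normalform}. Moreover, the following hold.
\begin{itemize}
\item[(1)] Almost surely, for every $x\ne0$ there is an index $j$ such that $X(t)=\Phi(t)x$ satisfies
\begin{equation}\label{rate}
\log|X(t)|=\alpha_jt+\gamma_jE_t+o(E_t).
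\end{equation}
Every pair occurs for some $x$, which may depend on the sample path. The expansion with $j=1$ holds for $\log\|\Phi(t)\|$, and for all $x$ outside a random proper subspace.
\item[(2)] If the system is irreducible, then for each fixed $x\ne0$, Eq.~\eqref{rate} holds almost surely with $j=1$.
\item[(3)] $\gamma_1+\dots+\gamma_d=\operatorname{tr}M-\frac12\sum_k\operatorname{tr}(C_k^2)$.
\end{itemize}
\end{thm}
\begin{proof}
The conditions in Eq.~\eqref{twoconditions} hold for $\Phi$, by $\xi_n=o(n)$ and Lemma~\ref{finite}. So Lemma~\ref{triangular} gives the normal form. It implies $|\Phi(t)x|=e^{o(E_t)}|D(t)P(0)^{-1}x|$. Since $E_t/t\to0$, Eq.~\eqref{rate} holds with $j$ the index of the first nonzero coordinate of $P(0)^{-1}x$. This proves (1).

For (2), restart the system at $t_1$. The vectors whose pair is smaller than $(\alpha_1,\gamma_1)$ form, together with $0$, a proper subspace $F$ independent of the first cycle. The vector $x$ has a smaller pair exactly when $\Phi(s_1)x\in e^{-Au_1}F$. This has probability zero by Lemma~\ref{smallball} and independence.

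For (3), compare the normal form with Liouville's formula
\[
\log\det\Phi(t)=t\operatorname{tr}A+E_t\Big(\operatorname{tr}M-\tfrac12\sum_k\operatorname{tr}(C_k^2)\Big)+\sum_kB^k_{E_t}\operatorname{tr}C_k . \qedhere
\]
\end{proof}

\begin{corl}
The linear system~\eqref{linear} is sample-path stable at the operational rate if and only if $(\alpha_1,\gamma_1)<(0,0)$. In all cases, $t^{-1}\log\|\Phi(t)\|\to\alpha_1$ almost surely, and $t^{-\beta}(\log\|\Phi(t)\|-\alpha_1t)$ converges in law to $\gamma_1E_1$.
\end{corl}
\begin{proof}
Use Theorem~\ref{thmlinear}(1), the limit $E_t/t\to0$, and the equality in law of $E_t$ and $t^\beta E_1$.
\end{proof}

\begin{rem}
The linear parts studied in \cite{Wu1} have just one nonzero matrix. If that matrix is $A$, the pairs are $(\alpha_j,0)$. If it is $M$, they are $(0,\gamma_j)$, with $\gamma_j$ the real parts of its eigenvalues. The lexicographic order gives a general meaning to the dominant part discussed there.
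\end{rem}

\begin{rem}
The finiteness of the $\gamma_j$ does not follow from independence of the cycles alone. Take $A=\operatorname{diag}(0,-1)$ and replace every active phase by a rotation through $\pi/2$. After $2n$ cycles, the product is diagonal with entries $\pm e^{-(u_1+u_3+\dots+u_{2n-1})}$ and $\pm e^{-(u_2+u_4+\dots+u_{2n})}$. Its exponent is $-\infty$. Lemma~\ref{smallball} is what excludes this behavior.
\end{rem}

The second system is the perturbed one, Eq.~\eqref{perturbed}. Its perturbations need only decay in operational time, even in the $\dd t$ term.

\begin{thm}\label{thmperturbed}
Let the perturbations in Eq.~\eqref{perturbed} be bounded and predictable. Almost surely on the event $\limsup_{t\to\infty}E_t^{-1}\log g(t)<0$, the solution $\Psi$ has the normal form~\eqref{normalform}, with the same pairs $(\alpha_j,\gamma_j)$ as $\Phi$.
\end{thm}
\begin{proof}
For each integer $p\ge1$, multiply the perturbations by the indicator of $g(t)\le e^{-n(t)/p}$, and apply Lemma~\ref{cycle} and the Borel--Cantelli lemma to the resulting system. On the event in the theorem, one of these systems has the same propagators as $\Psi$ on all late cycles. So, almost surely on that event, there is a random $c>0$ such that
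\[
\sup_{t_{n-1}\le s\le t\le t_n}\|\Psi_j(t,s)-\Phi_j(t,s)\|\le e^{-cn}\qquad\text{for all }j\text{ and all large }n .
\]
This gives the first condition in Eq.~\eqref{twoconditions}.

For the second, fix such a sample path and an index $j$. Put $L=L_j$, $T_n=\Phi_j(t_n,t_{n-1})$, $T'_n=\Psi_j(t_n,t_{n-1})$ and $\Delta_n=T_n'-T_n$. Let $0<\eta\le c/4$. Lemma~\ref{FK} gives $\|T_{n,m}\|\le Ke^{(L+\eta)(n-m)+\eta m}$. Since
\[
T'_{n,m}=T_{n,m}+\sum_{i=m+1}^nT_{n,i}\Delta_iT'_{i-1,m}
\]
and $\sum_{i>m}e^{(\eta-c)i}\to0$, induction on $n$ shows that, for large $m$,
\begin{equation}\label{upper}
\|T'_{n,m}\|\le2Ke^{(L+\eta)(n-m)+\eta m},\qquad n\ge m .
\end{equation}
As $\eta$ is arbitrary, $\limsup n^{-1}\log\|T'_{n,0}\|\le L$.

For the lower bound, let $P$ come from the normal form of $\Phi$. Let $\pi_0$ be the row of $\bigwedge^jP(0)^{-1}$ indexed by $\{1,\dots,j\}$, and put $\pi_n=e^{Ln}\pi_0T_{n,0}^{-1}$. Then $\pi_nT_n=e^L\pi_{n-1}$, and the normal form gives $\log|\pi_n|=o(n)$. Choose a unit vector $w$ with $\pi_mw=|\pi_m|$. Then
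\[
e^{-L(n-m)}\pi_nT'_{n,m}w=|\pi_m|+\sum_{i=m+1}^ne^{-L(i-m)}\pi_i\Delta_iT'_{i-1,m}w .
\]
For large $m$, Eq.~\eqref{upper} bounds the modulus of the sum by $e^{-cm/2}\le|\pi_m|/2$. Fix such an $m$. It follows that $\|T'_{n,m}\|\ge e^{Ln-o(n)}$. The same bound holds for $T'_{n,0}$, because $T'_{m,0}$ is invertible. Lemma~\ref{triangular} now applies.
\end{proof}

The last system is the nonlinear one, Eq.~\eqref{nonlinear}. Put $x_n=X(t_n)$ and $G_n=\Phi(t_n)\Phi(t_{n-1})^{-1}$, so that
\begin{equation}\label{duhamel}
x_n=G_{n,0}x+\sum_{i=1}^nG_{n,i}(x_i-G_ix_{i-1}).
\end{equation}
Call the $n$th cycle \emph{regular} if
\[
\sup_{t_{n-1}\le t\le t_n}|X(t)|\le|x_{n-1}|^{3/4}\qquad\text{and}\qquad|x_n-G_nx_{n-1}|\le|x_{n-1}|^{1+\theta/2}.
\]

\begin{lem}\label{regular}
Suppose $\alpha_1\le0$. There are $r_0,c_1>0$ such that, if $|x_{n-1}|\le r_0$, the conditional probability that the $n$th cycle is not regular, given the earlier cycles, is at most $|x_{n-1}|^{c_1}$.
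\end{lem}
\begin{proof}
Since the cycles are independent and identically distributed, it is enough to take $n=1$ and $x\neq0$. In Eq.~\eqref{representation}, switch the perturbations off when $|X|$ first reaches $|x|^{3/4}$. Then $g\le\varepsilon:=K|x|^{3\theta/4}$. Apply Lemma~\ref{cycle} with $j=1$, and use $\alpha_1\le0$. Outside an event of probability at most $\varepsilon^c$, the modified solution is bounded on the first cycle by $2\varepsilon^{-1/8}|x|$. For small $x$ this is less than $|x|^{3/4}$, so the switch does not occur. On the same event, $|x_1-G_1x|\le\varepsilon^{3/4}|x|\le|x|^{1+\theta/2}$.
\end{proof}

\begin{thm}\label{thmstable}
Let the coefficients of Eq.~\eqref{nonlinear} be globally Lipschitz and satisfy Eq.~\eqref{H}. Suppose that $\alpha_1<0$, or that $\alpha_1=0$ and $\gamma_1<0$. Then the trivial solution is stochastically asymptotically stable. Furthermore, for every $x\ne0$, almost surely on the event $X(t)\to0$, there is an index $j$ such that
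\[
\log|X(t)|=\alpha_jt+\gamma_jE_t+o(E_t).
\]
\end{thm}
\begin{proof}
Since $\alpha_1\le0$, $\log^+\|G_n\|\le\xi_n$ is integrable. By Theorem~\ref{thmlinear}, the exponent of the sequence $G_n$ is negative, possibly $-\infty$. Choose $c_0>0$ such that this exponent is less than $-c_0$, and put $\eta=\theta c_0/4$. Given $\varepsilon>0$, Lemma~\ref{FK} provides a deterministic $K_1\ge1$ such that, with probability at least $1-\varepsilon$,
\[
\|G_{n,m}\|\le K_1e^{-c_0(n-m)+\eta m}\qquad\text{for all }m\le n .
\]
On this event, suppose that the first $n$ cycles are regular and that
\begin{equation}\label{decay}
|x_i|\le2K_1|x|e^{-c_0i}
\end{equation}
for all $i<n$. Eq.~\eqref{duhamel} gives $|x_n|\le K_1|x|e^{-c_0n}(1+K|x|^{\theta/2})$, with $K$ independent of $n$ and $x$. For small $x$, Eq.~\eqref{decay} therefore holds for $i=n$ too.

By Lemma~\ref{regular}, the probability that some cycle starts from a point satisfying Eq.~\eqref{decay} and is not regular is at most $\sum_{i\ge0}(2K_1|x|e^{-c_0i})^{c_1}$. This tends to zero with $x$. Hence, for small $x$, with probability at least $1-2\varepsilon$,
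\[
|X(t)|\le\big(2K_1|x|e^{-c_0(n(t)-1)}\big)^{3/4}\qquad\text{for all }t\ge0 .
\]
This proves stochastic asymptotic stability.

It also shows that the probability $p(x)$ of the event $\mathcal S=\{\limsup E_t^{-1}\log|X(t)|<0\}$ tends to $1$ as $x\to0$. Given the first $n$ cycles, the conditional probability of $\mathcal S$ is $p(x_n)$. By L\'evy's zero--one law, $p(x_n)$ converges almost surely to the indicator of $\mathcal S$. So $\mathcal S$ occurs almost surely on the event $X(t)\to0$. On $\mathcal S$, Theorem~\ref{thmperturbed} applies to Eq.~\eqref{representation}, and the expansion follows from the normal form as in Theorem~\ref{thmlinear}(1).
\end{proof}

\begin{thm}\label{thmunstable}
Let the coefficients of Eq.~\eqref{nonlinear} be globally Lipschitz and satisfy Eq.~\eqref{H}. Suppose that $\alpha_1>0$, or that $\alpha_1=0$ and $\gamma_1>0$. Then the trivial solution is not stochastically stable.
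\end{thm}
\begin{proof}
By Theorem~\ref{thmlinear}(1) and Fubini's theorem, there is a deterministic unit vector $v$ such that $\Phi(t)v$ almost surely satisfies Eq.~\eqref{rate} with $j=1$. Take $x=e^{-y}v$ and let $y\to\infty$.

\emph{Case 1: $\alpha_1>0$.} Here the solution escapes during one long pause. Let $\Pi$ be the spectral projection of $A$ onto its eigenvalues with positive real part. Take $\kappa>0$ smaller than all these real parts. Solving the Lyapunov equation for $A-\kappa I$ on the range and the kernel of $\Pi$ gives a Chetaev function
\[
V(z)=V_+(\Pi z)-V_-(z-\Pi z),
\]
where $V_\pm$ are positive definite quadratic forms and $\langle\nabla V(z),Az\rangle\ge2\kappa V(z)+|z|^2$. By Eq.~\eqref{H}, there is $r>0$ with
\begin{equation}\label{chetaev}
\langle\nabla V(z),\rho(z)\rangle\ge2\kappa V(z),\qquad|z|\le r .
\end{equation}

Put $t_*=c_2y$, where $c_2>0$ is small. Switch off the perturbations as in the proof of Lemma~\ref{regular}, so that $g\le\varepsilon=K|x|^{3\theta/4}$. Use Lemma~\ref{moment} and $E_t/t\to0$. If $c_2$ is small enough, then with probability tending to one, both $\|\Psi\|$ and $\|\Psi-\Phi\|/\varepsilon$ are at most $|x|^{-\theta/8}$ on $[0,2t_*]$. In that event the switch does not occur, and
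\begin{equation}\label{approx}
|X(2t_*)-\Phi(2t_*)x|\le|x| .
\end{equation}

Consider the event that $E_t$ is constant on $[t_*,2t_*+2y/\kappa]$. By self-similarity, its probability $p>0$ does not depend on $y$. On this event $\Phi(2t_*)v=e^{At_*}\Phi(t_*)v$, and therefore
\[
|(I-\Pi)\Phi(2t_*)v|\le e^{\alpha_1t_*+o(t_*)},\qquad|\Phi(2t_*)v|=e^{2\alpha_1t_*+o(t_*)} .
\]
Together with Eq.~\eqref{approx}, this gives $V(X(2t_*))\ge e^{-2y}$ on a subevent of probability $p-o(1)$. If $X$ stayed in the ball of radius $r$ for the next $2y/\kappa$ units of time, Eq.~\eqref{chetaev} would force $V(X)\ge e^{2y}$. This is impossible for large $y$. Hence $\liminf_{y\to\infty}\PP(\sup_t|X(t)|\ge r)\ge p$.

\emph{Case 2: $\alpha_1=0$ and $\gamma_1>0$.} Now $L=L_1$ is positive. Choose $\eta>0$ with
\[
L+\eta<(1+\theta/2)(L-\eta).
\]
Put $b_n=\log|G_{n,0}v|$, so that $b_n/n\to L$. Call $N$ a \emph{record} if
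\[
b_m\le b_N-(L-\eta)(N-m)\qquad\text{for all }0\le m\le N .
\]
The running maximum of $b_n-(L-\eta)n$ is asymptotic to $\eta n$. It increases only at records, and by at most $\xi_N$ at a record $N$. Choose $b>0$ with $\EE(\xi_1;\xi_1>b)<\eta/2$. By the strong law, the records almost surely have lower density at least $\eta/(2b)$.

Extend $G_n$ to a two-sided independent, identically distributed sequence. Apply Lemma~\ref{FK} to $G_N^\top,G_{N-1}^\top,\dots$, which has the same exponent $L$. It shows that
\[
\Lambda_N=\sup_{i\le m\le N}\|G_{m,i}\|e^{-L(m-i)-\eta(N-i)}
\]
is finite. The sequence $\Lambda_N$ is stationary and ergodic. So there are constants $K_2$ and $p_0>0$ such that the records with $\Lambda_N\le K_2$ almost surely have lower density at least $p_0$. Call these records \emph{good}.

Let $r>0$ be small, and let $Y$ be the random set of $y$ such that $r\le e^{b_N-y}\le2r$ for some good $N$. The values $b_N$ at distinct records differ by at least $L-\eta$, and $b_N/N\to L$. Thus $Y$ has lower Lebesgue density in $[0,\infty)$ at least
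\[
p_1=p_0\min(\log2,L-\eta)/L,
\]
which does not depend on $r$. Fatou's lemma and Fubini's theorem give
\begin{equation}\label{density}
\limsup_{y\to\infty}\PP(y\in Y)\ge p_1 .
\end{equation}

Put $K_3=3^{c_1}/(1-e^{-c_1(L-\eta)})$. Let $F$ be the event that, for some $m$, the $m$th cycle is not regular although $\sum_{i<m}|x_i|^{c_1}\le K_3r^{c_1}$. For small $r$, Lemma~\ref{regular} gives
\[
\PP(F)\le\EE\sum_{m\ge1}|x_{m-1}|^{c_1}\,\mathbf 1\Big\{\sum_{i<m}|x_i|^{c_1}\le K_3r^{c_1}\Big\}\le K_3r^{c_1}.
\]
Suppose that $F$ does not occur and that $y\in Y$, with corresponding good record $N$. The claim is that
\begin{equation}\label{shadow}
|x_m-G_{m,0}x|\le\tfrac r2e^{-(L-\eta)(N-m)},\qquad0\le m\le N .
\end{equation}
This is trivial for $m=0$. If it holds for all $i<m$, the record property gives $|x_i|\le3re^{-(L-\eta)(N-i)}$ for these $i$. By the definition of $F$, the first $m$ cycles are then regular. Eq.~\eqref{duhamel} and the choice of $\eta$ yield
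\[
|x_m-G_{m,0}x|\le K_2(3r)^{1+\theta/2}\sum_{i=1}^me^{L(m-i)+\eta(N-i)-(1+\theta/2)(L-\eta)(N-i)}\le Kr^{1+\theta/2}e^{-L(N-m)},
\]
where $K$ is deterministic and independent of $r$. For small $r$ this proves Eq.~\eqref{shadow}.

Taking $m=N$ gives $|x_N|\ge r/2$. By Eq.~\eqref{density},
\[
\limsup_{y\to\infty}\PP\Big(\sup_t|X(t)|\ge r/2\Big)\ge p_1-K_3r^{c_1},
\]
and the right side is positive for small $r$.
\end{proof}

\begin{corl}\label{stabilization}
Fix $\rho$, and consider globally Lipschitz coefficients satisfying Eq.~\eqref{H}. Some choice of $\mu,\delta_1,\dots,\delta_q$ makes the trivial solution stochastically stable if and only if $\alpha_1\le0$. If $\alpha_1<0$, every choice makes it stochastically asymptotically stable. If $\alpha_1=0$, the single noise term $bX\,\dd B_{E_t}$ does so for every $b\ne0$.
\end{corl}
\begin{proof}
For the last choice, $\Phi(t)=\exp(bB_{E_t}-b^2E_t/2)\,e^{At}$, so $\gamma_1=-b^2/2$. All the assertions now follow from Theorems~\ref{thmstable} and~\ref{thmunstable}.
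\end{proof}

\begin{rem}
Corollary~\ref{stabilization} contrasts with ordinary Brownian noise, which can stabilize any globally Lipschitz drift vanishing at the origin \cite{Mao}. The case $(\alpha_1,\gamma_1)=(0,0)$, omitted from Theorems~\ref{thmstable} and~\ref{thmunstable}, cannot in general be decided by the linear part. The equations $\dd X=\pm X^3(1+X^2)^{-1}\dd t$ have the same linearization and opposite stability behavior.
\end{rem}

\begin{rem}
In the critical case, $\gamma_1$ cannot be found by projecting $M$ onto the center subspace of $A$. Let $a>0$, $C_k=0$ and
\[
A=\begin{pmatrix}0&0\\0&-a\end{pmatrix},\qquad M=\begin{pmatrix}-b&1\\1&-b\end{pmatrix}.
\]
The projection would predict $\gamma_1=-b$. The true value is
\[
\gamma_1=-b+\cfrac{1}{h_1+\cfrac{1}{h_2+\cdots}},\qquad h_k=a^\beta k^{\beta-1}.
\]
The moment recursion behind this formula is that of Comtet, Texier and Tourigny \cite{CTT}, and it applies here as follows. Start from $x=(1,0)$. The ratio $z=X_2/X_1$ stays in $[0,1]$, and
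\[
\dd z=-az\,\dd t+(1-z^2)\,\dd E_t,\qquad\log X_1(t)=-bE_t+\int_0^tz\,\dd E_s .
\]
The process $z(U(\tau))$ has drift $1-z^2$ and is multiplied by $e^{-au}$ at a jump of $U$ of size $u$. Its generator sends $z^k$ to $k(z^{k-1}-z^{k+1})-(ak)^\beta z^k$. Any limit of its time-averaged laws therefore has moments satisfying $m_{k-1}=h_km_k+m_{k+1}$. The case $k=1$ shows that this limit is not concentrated at $0$, so all $m_k$ are positive. Thus $m_1$ lies between consecutive convergents of the continued fraction, which converges because $\sum h_k=\infty$. Finally, $\gamma_1=-b+m_1$ by Theorem~\ref{thmlinear}(2) and bounded convergence. Every system satisfying the standing assumptions with this linear part is stochastically asymptotically stable for $b>m_1$, and is not stochastically stable for $b<m_1$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Oseledets}
V.~I. Oseledets, A multiplicative ergodic theorem. Lyapunov characteristic numbers for dynamical systems, Transactions of the Moscow Mathematical Society 19 (1968) 197--231.

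\bibitem{Khasminskii}
R.~Khasminskii, Stochastic Stability of Differential Equations, 2nd Edition, Springer, 2012.

\bibitem{Kobayashi}
K.~Kobayashi, Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations, Journal of Theoretical Probability 24~(3) (2011) 789--820.

\bibitem{Wu1}
Q.~Wu, Stability analysis for a class of nonlinear time-changed systems, arXiv:1602.07342.

\bibitem{Wu2}
Q.~Wu, Stability of stochastic differential equations with respect to time-changed Brownian motions, arXiv:1602.08160.

\bibitem{NaneNi1}
E.~Nane, Y.~Ni, Stability of stochastic differential equation driven by time-changed L\'evy noise, arXiv:1604.07382.

\bibitem{NaneNi2}
E.~Nane, Y.~Ni, Path stability of the solution of stochastic differential equation driven by time-changed L\'evy noises, arXiv:1612.09044.

\bibitem{Peneau}
A.~P\'eneau, Limit theorems for a strongly irreducible product of independent random matrices with optimal moment conditions, arXiv:2402.05751.

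\bibitem{Norris}
J.~Norris, Simplified Malliavin calculus, in: S\'eminaire de Probabilit\'es XX, Lecture Notes in Mathematics 1204, Springer, 1986, pp. 101--130.

\bibitem{Ruelle}
D.~Ruelle, Ergodic theory of differentiable dynamical systems, Publications Math\'ematiques de l'IH\'ES 50 (1979) 27--58.

\bibitem{Pliss}
V.~A. Pliss, On a conjecture of Smale, Differentsial'nye Uravneniya 8 (1972) 268--282.

\bibitem{Magdziarz}
M.~Magdziarz, Path properties of subdiffusion -- a martingale approach, Stochastic Models 26~(2) (2010) 256--271.

\bibitem{FK}
H.~Furstenberg, H.~Kesten, Products of random matrices, Annals of Mathematical Statistics 31 (1960) 457--469.

\bibitem{Mao}
X.~Mao, Stochastic stabilization and destabilization, Systems \& Control Letters 23 (1994) 279--290.

\bibitem{CTT}
A.~Comtet, C.~Texier, Y.~Tourigny, Supersymmetric quantum mechanics with L\'evy disorder in one dimension, arXiv:1105.5506.

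\end{thebibliography}

\end{document}
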